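# Data-driven input reconstruction with arbitrary zeros and noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the recursive unknown input estimator (UIE) of Shi, Lian and Jones, whose known convergence guarantees need exact data and a minimum-phase plant. We construct a regularized closed-loop UIE whose state matrix is Schur for every data record. Consider an observable, left-invertible linear plant and an informative record with a small known noise bound $\varepsilon$. At delay $\tau$, the asymptotic worst-case error over unit-energy trajectories is $O(\omega_\tau+\varepsilon^\alpha)$. Here $\omega_\tau$ is the unavoidable error for a known model, and $\alpha=1/(2\kappa)$ if the longest Jordan chain of a unit-circle zero has length $\kappa\ge1$, while $\alpha=1$ if there is no such zero. When the actual noise is at most $\varepsilon/2$, no estimator does better, up to a constant, on all plants of the same order that fit the record. With exact data and no unit-circle zeros, a limiting design attains $\omega_\tau$ exactly, and it converges to the true input whenever any estimator with the same delay can.

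## I. INTRODUCTION

Loads, faults and the occupancy of a room can often be recorded in a dedicated experiment, but not in daily operation. Input reconstruction recovers such signals from the outputs they cause.

With a known model, the obstacles are the invariant zeros. Exact asymptotic reconstruction needs all of them inside the unit circle. Zeros outside it can be handled approximately by delaying the estimate [1], and a Kalman filter replaces them by their mirror images [2]. Model errors can be absorbed into a Wiener design [3].

Without a model, Willems' fundamental lemma [4] permits inversion when past inputs are known [5], [6]. Shi, Lian and Jones [7] removed this requirement by feeding the estimates back. Their main theorem states that a closed-loop UIE (cl-UIE) converges if a matrix containing a free gain is Schur. They left the existence of a UIE open. The strongest later result we know is due to Breukelman, Shinohara, Lee and Sandberg [8]. For exact data and a past horizon no shorter than the plant order, their estimator is stable if and only if all zeros lie inside the unit circle. Lee et al. [9] show that the spurious modes of pseudo-inverse predictors are stable, and remain so under small noise after truncation. Breukelman and Sandberg [10] admit other zeros, but for exact periodic signals only.

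This work keeps the estimator structure of [7], changes its feedback term, and removes both the minimum-phase and the exact-data requirement.

1. The regularized estimator has an explicit gain and is Schur for every record (Theorem 1).
2. For observable, left-invertible plants and informative records with small noise, its error is bounded with constants independent of the delay (Theorem 2). A lower bound for all estimators, including nonlinear ones, matches the order of this bound (Theorem 3).
3. With exact data, a limiting design converges whenever convergence is possible (Corollary 1). The past horizon need only reach the lag, and the required excitation does not grow with the delay. Both conditions are weaker than in [8].

Several ingredients are classical. The recursion is a steady-state fixed-lag smoother [11], and treating model error as extra noise follows [3]. The upper bound uses source conditions for Tikhonov regularization [12], and the lower bound uses the two-point method of optimal recovery [13]. Minimax rates with a noisy operator are known in statistical inverse problems [14]. To our knowledge, the resulting data-driven guarantee and the matching law in delay and record noise are new.

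Section II states the problem and Section III constructs the estimator. Sections IV and V prove the upper and lower bounds. Section VI gives examples and Section VII concludes.

**Notations:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. For a sequence $s$, $\|s\|_p$ is the $\ell_p$ norm of $(|s_t|)_t$, and $s_{i:j}$ stacks $s_i,\dots,s_j$. The forward shift is $q$, and $\zeta=q^{-1}$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the plant, the past horizon and the exact record. We write $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$.

## II. PRELIMINARIES

Consider the plant
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t, \tag{1}$$
with dimensions $n_x,n_u,n_y$ and lag (observability index) $\ell$. Let $\mathfrak B_L$ be its space of $L$-step trajectories $[u_{1:L};y_{1:L}]$, and fix a past horizon $N=N_{init}\ge1$. Let $W^\circ$ be the stacked input/output Hankel matrix of depth $N+1$ of an exact record. Only its noisy version $W$ is available.

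**Assumption 1.** The plant is observable and left-invertible, that is, its transfer matrix has full column normal rank. Moreover $N\ge\ell$, $\operatorname{rank}W^\circ=(N+1)n_u+n_x$, and $\|W-W^\circ\|\le\varepsilon$ for a known $\varepsilon\ge0$.

The rank condition says that the columns of $W^\circ$ span $\mathfrak B_{N+1}$. By [4, Theorem 1], it holds if the plant is controllable and the input is persistently exciting of order $N+1+n_x$. Since $N\ge\ell$, consecutive windows determine the same states on their overlap. Hence a signal is a trajectory as soon as all its $(N+1)$-step windows are.

We recall the zero dynamics of a left-invertible plant [15, Ch. 7–8]. There are matrices $A_z$, $C_z$ and an injective $V$ with
$$AV+BC_z=VA_z,\qquad CV+DC_z=0. \tag{2}$$
The solutions on $t\ge0$ with $y=0$ are exactly
$$x_t=VA_z^t\xi,\qquad u_t=C_zA_z^t\xi. \tag{3}$$
Every state from which the output can be kept at zero for $n_x$ steps lies in $\operatorname{im}V$. The eigenvalues of $A_z$ are the invariant zeros. By (2), observability of $(C,A)$ implies that of $(C_z,A_z)$.

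The plant is *$\tau$-delay invertible* if $x_0=0$ and $y_{0:\tau}=0$ imply $u_0=0$. This is the property tested by the null-space condition of [7].

**Definition 1.** Let $\kappa$ be the size of the largest Jordan block of $A_z$ on the unit circle, with $\kappa=0$ if there is none. Put $\alpha=1$ if $\kappa=0$, and $\alpha=1/(2\kappa)$ otherwise. Let $\mathcal N$ be the space of square-summable $(u_s)_{s\le0}$ such that $(u,0)$ is a trajectory, and put
$$\omega_\tau=\sup\{|u_{-\tau}|:\ u\in\mathcal N,\ \|u\|_2\le1\}.$$

**Lemma 1.** Let Assumption 1 hold.

(a) $\mathcal N$ is finite-dimensional and its elements decay exponentially.

(b) $\omega_\tau=0$ if and only if the plant is $\tau$-delay invertible and has no zero of modulus greater than one.

(c) If there are such zeros, let $\rho$ be their least modulus and $\mu$ the largest size of a Jordan block of $A_z$ at that modulus. Then $\omega_\tau\asymp\tau^{\mu-1}\rho^{-\tau}$ for $\tau>n_x$. If there are none, $\omega_\tau=0$ for $\tau>n_x$.

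*Proof.* Let $(C_+,A_+)$ be the restriction of $(C_z,A_z)$ to the generalized eigenspace of the eigenvalues of modulus greater than one. Take $u\in\mathcal N$. For $s\le-n_x$ its state has the form $V\xi_s$. For $s<-n_x$, (3) then gives $u_s=C_z\xi_s$ and $\xi_{s+1}=A_z\xi_s$. By observability, $\xi_s\to0$ as $s\to-\infty$, so $\xi_s$ lies in that eigenspace. Thus $\mathcal N$ is the direct sum of the sequences $(C_+A_+^s\xi)_{s\le0}$ and the elements of $\mathcal N$ supported in $[-n_x,0]$. This proves (a).

A zero of modulus greater than one, or a failure of $\tau$-delay invertibility, gives an element with $u_{-\tau}\ne0$. If neither occurs, every element starts from rest, and its first nonzero sample comes after time $-\tau$. This proves (b).

For $\tau>n_x$, equivalence of norms on $\mathcal N$ gives $\omega_\tau\asymp\|C_+A_+^{-\tau}\|$. Since $\|C_+A_+^jA_+^{-\tau}\|\le\|C_+A_+^{-\tau}\|\,\|A_+^j\|$, observability gives $\|C_+A_+^{-\tau}\|\asymp\|A_+^{-\tau}\|$. The Jordan form yields (c). ∎

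### A. Problem Statement

Online, a trajectory $w=(u,y)$ starts at time $-N+1$ from an unknown state, and $\tilde y=y+v$ is measured. As in [7], a UIE has the form
$$z_{t+1}=A_{UIE}z_t+B_{UIE}d_t,\qquad \hat u_t=[\,0\ \ I_{n_u}]z_t, \tag{4}$$
where $z_t\in\mathbb R^{Nn_u}$ estimates $u_{t-N+1:t}$ and $d_t=\tilde y_{t-N+1:t+N_{est}}$. Its delay is $\tau=N_{est}-1$. An *estimator with delay $\tau$* is any sequence of maps $\tilde y_{-N+1:t+\tau}\mapsto\hat u_t$.

A noisy record does not determine the plant. Let $\mathcal P_\varepsilon$ be the set of systems of order at most $n_x$ that have a trajectory whose Hankel matrix is within $\varepsilon$ of $W$. It contains (1). The *risk* of an estimator is
$$\mathcal R=\sup_{\mathcal P_\varepsilon}\ \limsup_{t\to\infty}\ \sup_{\|w\|_2\le1}|\hat u_t-u_t|. \tag{5}$$
The inner supremum is over trajectories of the chosen system on $[-N+1,t+\tau]$, with $v=0$. The energy constraint includes the output because the plant may be unstable.

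The estimators of [7], [8] reproduce the true input when they are initialized correctly. Applying this property to (3) shows that every invariant zero is an eigenvalue of their $A_{UIE}$. To be stable for arbitrary zeros, we must give this property up.

## III. DATA-DRIVEN CL-UIE

### A. Design

Let $K=[K_u\ K_y]$ be the orthogonal projector onto the span of the eigenvectors of $WW^\top$ with eigenvalue at most $\varepsilon^2$. The vector $K_uu_{s-N:s}+K_y\tilde y_{s-N:s}$ measures how badly a window fits the record.

Fix $\delta>0$. Starting from $S_0=\delta^2I_{Nn_u}$, iterate
$$\begin{bmatrix}P_{11}&P_{12}\\P_{12}^\top&P_{22}\end{bmatrix}=\operatorname{diag}(S_k,\delta^2I_{n_u})+K_u^\top K_u,\qquad S_{k+1}=P_{22}-P_{12}^\top P_{11}^{-1}P_{12}, \tag{6}$$
where $P_{11}$ is $n_u\times n_u$. Lemma 2 shows that $S=\lim S_k$ exists.

Consider windows of $N+\tau+1$ samples. For $1\le j\le\tau+1$, let $M_j$ and $Y_j$ apply $K_u$ and $K_y$ to samples $j,\dots,j+N$. Let $E$ select input samples $2,\dots,N+1$. Define the gain
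$$\Gamma=EQ^{-1}M_{\tau+1}^\top,\qquad Q=\operatorname{diag}(S,\delta^2I)+\sum_{j=1}^{\tau+1}M_j^\top M_j. \tag{7}$$
The estimator completes $z_t$ to a full window and then corrects it with the newest residual:
$$\bar{\mathbf u}_t=\arg\min_{\mathbf u:\ \mathbf u_{1:N}=z_t}\ \delta^2|\mathbf u|^2+\sum_{j=1}^{\tau}|M_j\mathbf u+Y_jd_t|^2, \tag{8}$$
$$z_{t+1}=E\bar{\mathbf u}_t-\Gamma\,(M_{\tau+1}\bar{\mathbf u}_t+Y_{\tau+1}d_t). \tag{9}$$

To put this in the form (4), write $[M_1;\dots;M_\tau]=[M_p\ M_f]$, where $M_p$ has $Nn_u$ columns. Set $Y=[Y_1;\dots;Y_\tau]$ and $X=(\delta^2I+M_f^\top M_f)^{-1}M_f^\top$. Then
$$A_{UIE}=(E-\Gamma M_{\tau+1})\begin{bmatrix}I\\-XM_p\end{bmatrix},\qquad B_{UIE}=(E-\Gamma M_{\tau+1})\begin{bmatrix}0\\-XY\end{bmatrix}-\Gamma Y_{\tau+1}. \tag{10}$$
For $\tau=0$ the products containing $X$ are zero.

For the analysis, define on square-summable sequences indexed by $s\le0$ the operators
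$$(\mathcal Tu)_s=K_uu_{s-N:s},\qquad \mathcal G=(\delta^2I+\mathcal T^*\mathcal T)^{-1}.$$
Extend $\tilde y$ by zero before time $-N+1$, and put $b_s=-K_y\tilde y_{s-N:s}$. For $\beta\in\mathbb R^{Nn_u}$ and $k\ge0$, let
$$J_k(u)=\sum_{s\le k}\big(\delta^2|u_s|^2+|K_uu_{s-N:s}-b_s|^2\big)-2\beta^\top u_{-N+1:0}.$$

**Lemma 2.** The iteration (6) converges. Let $z_t^\star$ consist of samples $t-N+1,\dots,t$ of the minimizer of $J_{t+\tau}$. Then $z_t^\star$ obeys (8)–(9) for $t\ge0$.

*Proof.* Consider the cost $\delta^2\|u\|_2^2+\|\mathcal Tu\|_2^2$ with $u_{-N+1:0}$ fixed. By induction, $S_k$ is the quadratic form of its minimum when only the last $N+k$ samples and the last $k$ residuals are counted. These minima increase with $k$ and are bounded by the full minimum. The minimizers are bounded in $\ell_2$, so a subsequence converges samplewise. Fatou's lemma shows that the limit $S$ is the form of the full minimum.

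Let $\iota a$ denote an impulse $a$ at time $0$. The minimizer of $\delta^2\|u\|_2^2+\|\mathcal Tu-\iota a\|_2^2$ is $\mathcal G\mathcal T^*\iota a$. Eliminating the remote past with $S$ shows that its last $N+\tau+1$ samples are $Q^{-1}M_{\tau+1}^\top a$. Therefore
$$\Gamma a=(\mathcal G\mathcal T^*\iota a)_{-\tau-N+1:-\tau}. \tag{11}$$

Now append a zero sample to the minimizer of $J_{t+\tau}$. Its samples after time $t$ are optimal given the earlier ones, so its last window is $\bar{\mathbf u}_t$. If $b_{t+\tau+1}$ were equal to $M_{\tau+1}\bar{\mathbf u}_t$, the appended terms of the cost would vanish, and this sequence would minimize $J_{t+\tau+1}$. The minimizer is affine in $b$. By (11), the actual value $b_{t+\tau+1}=-Y_{\tau+1}d_t$ adds exactly the correction in (9). ∎

### B. Stability

Write $(\mathcal Tu)_s=\sum_{i=0}^NK_iu_{s-i}$, and define
$$K_u(\zeta)=\sum_iK_i\zeta^i,\qquad \Omega(\zeta)=\delta^2I+K_u(1/\zeta)^\top K_u(\zeta),\qquad \pi=\det\Omega.$$
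For $\delta>0$, the Laurent polynomial $\pi$ is positive on the unit circle. Also $\pi(\zeta)=\pi(1/\zeta)$.

**Lemma 3.** Let $\varphi$ be an impulse at time $s_0\le0$, and let $f=\mathcal G\varphi$. Extend $f$ and $\mathcal Tf$ by zero to $s>0$. Then $\pi(\zeta)f$ and $\pi(\zeta)\mathcal Tf$ vanish at all times farther than $N(n_u+1)$ from both $s_0$ and $0$.

*Proof.* We have $(\Omega f)_s=\varphi_s$ for $s\le-N$, and $(\Omega f)_s=0$ for $s>N$. The adjugate of $\Omega$ has exponents between $\pm N(n_u-1)$. Multiplying by it shows that $\pi f$ is supported within distance $Nn_u$ of $\{s_0,0\}$. Finally, $\mathcal Tf$ differs from $K_u(\zeta)f$ only at times $1,\dots,N$. ∎

Let $K^\circ$ be the orthogonal projector onto $\mathfrak B_{N+1}^\perp$, and let $\mathcal T^\circ$ be the corresponding operator. Identify $(u_s)_{s\le0}$ with $\sum_{k\ge0}u_{-k}\zeta^k$ in the Hardy space $H^2$. Then $\mathcal T^{\circ*}$ is multiplication by $K_u^\circ(\zeta)^\top$. Write its real Smith form as
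$$K_u^\circ(\zeta)^\top=U_1(\zeta)\,[\operatorname{diag}(\Lambda_1,\dots,\Lambda_{n_u})\ \ 0]\,U_2(\zeta), \tag{12}$$
with $U_1,U_2$ unimodular.

**Lemma 4.** Under Assumption 1, $\ker\mathcal T^\circ=\mathcal N$. Each $\Lambda_i$ is nonzero, and its roots on the unit circle have multiplicity at most $\kappa$.

*Proof.* The first claim holds because being a trajectory can be checked window by window. Suppose that $(\zeta-1/\lambda)^k$ divides $\Lambda_i$, with $|\lambda|=1$ and $k\ge1$. With $\mathbf e_i$ the $i$th unit vector, the sequence $u=U_1(\zeta)^{-\top}\mathbf e_i\,t^{k-1}\lambda^t$ solves $K_u^\circ(\zeta)u=0$. It equals $\lambda^t$ times a polynomial in $t$ of exact degree $k-1$, because $U_1(1/\lambda)$ is invertible. By (3), $A_z$ has a Jordan block of size at least $k$ at $\lambda$. Hence $k\le\kappa$, which also excludes $\Lambda_i=0$. ∎

**Theorem 1 (Stability of cl-UIE).**

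(a) For every record and all $\varepsilon\ge0$, $\tau\ge0$ and $\delta>0$, the matrix $A_{UIE}$ in (10) is Schur.

(b) If Assumption 1 holds with $\varepsilon=0$ and $\kappa=0$, the matrices (10) converge as $\delta\downarrow0$, and the limit of $A_{UIE}$ is Schur. We call this limit the design with $\delta=0$.

*Proof.* (a) Apply Lemma 2 with $\tilde y=0$, so that $z_t^\star=A_{UIE}^tz_0^\star$. The map $\beta\mapsto z_0^\star$ is a principal block of the positive definite operator $\mathcal G$. Hence $z_0^\star$ can be any vector.

Since $\mathcal G$ is self-adjoint, each coordinate of $z_t^\star$ equals $\beta^\top f_{-t-\tau-N+1:-t-\tau}$, where $f=\mathcal G\varphi$ for an impulse $\varphi$ independent of $t$. This tends to zero because $f$ is square-summable. So $A_{UIE}$ is Schur. By Lemma 3, $\pi(\zeta)$ annihilates $A_{UIE}^tz_0^\star$ for large $t$. Thus every nonzero eigenvalue of $A_{UIE}$ is a root of $\pi$.

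(b) Now $K=K^\circ$, and no $\Lambda_i$ vanishes on the unit circle. By (12), $\mathcal T^*$ has closed range, and hence so has $\mathcal T$. Consequently $\mathcal G\mathcal T^*\to\mathcal T^\dagger$ and $\delta^2\mathcal G\to\Pi$ in norm, where $\Pi$ is the orthogonal projector onto $\mathcal N$. By (11), $\Gamma$ converges. Also $X\to M_f^\dagger$.

The nonzero eigenvalues of the limit lie in the closed unit disc and are roots of $\det\big(K_u^\circ(1/\zeta)^\top K_u^\circ(\zeta)\big)$. By (12), this determinant is positive on the unit circle. ∎

## IV. ACCURACY OF THE CL-UIE

Let $\sigma$ be the least nonzero singular value of $W^\circ$. The first estimate below is a standard subspace perturbation bound [16].

**Lemma 5.** Let Assumption 1 hold with $\varepsilon\le\sigma/4$. Then $\|K-K^\circ\|\le2\varepsilon/\sigma$. Every $(N+1)$-step trajectory $\mathbf w$ of a system in $\mathcal P_\varepsilon$ satisfies $|K\mathbf w|\le4\varepsilon|\mathbf w|/\sigma$.

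*Proof.* By Weyl's inequality, $K$ and $K^\circ$ have equal rank. Since $\|KW\|\le\varepsilon$,
$$\|K-K^\circ\|=\|K(I-K^\circ)\|=\|KW^\circ W^{\circ\dagger}\|\le2\varepsilon/\sigma.$$
Let $W'$ be a Hankel matrix of the system in question with $\|W'-W\|\le\varepsilon$. It has $(N+1)n_u+n_x$ singular values of size at least $\sigma/2$. That system's trajectory space has at most this dimension, so $W'$ spans it. Hence $\mathbf w=W'g$ with $|g|\le2|\mathbf w|/\sigma$, and $\|KW'\|\le2\varepsilon$ gives the claim. ∎

The next lemma converts the zero structure into a rate.

**Lemma 6.** Let Assumption 1 hold, and let $\varphi$ be an impulse of unit norm at any time. For each $\delta\in(0,1]$ there is a square-summable $\psi$ with
$$\|\varphi-\Pi\varphi-\mathcal T^{\circ*}\psi\|_2+\delta\|\psi\|_2\lesssim\delta^\alpha.$$
The constant does not depend on the time of the impulse.

*Proof.* By Lemma 1(a), $\|\varphi-\Pi\varphi\|_1\lesssim1$. So the components $\varphi_i$ of $U_1^{-1}(\varphi-\Pi\varphi)$ are uniformly bounded on the closed unit disc.

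The sequence $\varphi-\Pi\varphi$ lies in the closure of the range of $\mathcal T^{\circ*}$. By (12), $\varphi_i$ lies in the closure of $\Lambda_iH^2$. It therefore vanishes, with multiplicity, at the roots of $\Lambda_i$ in the open disc.

Factor $\Lambda_i=\Lambda_i'\Lambda_i''$, where $\Lambda_i''(\zeta)=\prod_j(1-\zeta/\zeta_j)^{k_j}$ collects the roots on the unit circle. Then $\varphi_i/\Lambda_i'$ is analytic in the disc and is $\lesssim1$ there. Put $h=\delta^{1/\kappa}$ if $\kappa\ge1$, and $h=1$ otherwise. Define
$$\psi_i(\zeta)=\frac{\varphi_i(\zeta)}{\Lambda_i'(\zeta)\,\Lambda_i''(\zeta/(1+h))},\qquad \psi=U_2^{-1}[\psi_1;\dots;\psi_{n_u};0].$$
The $i$th component of $U_1^{-1}(\varphi-\Pi\varphi-\mathcal T^{\circ*}\psi)$ is
$$\varphi_i(\zeta)\Big(1-\frac{\Lambda_i''(\zeta)}{\Lambda_i''(\zeta/(1+h))}\Big).$$
If $\Lambda_i''=1$, this vanishes and $\|\psi_i\|_2\lesssim1$. That settles the case $\kappa=0$.

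Otherwise, for $|\zeta|=1$ we have $|1-\zeta/((1+h)\zeta_j)|\asymp h+|\zeta-\zeta_j|$. Each linear factor of the quotient is therefore bounded, and it differs from one by $\lesssim h/(h+|\zeta-\zeta_j|)$. Since the distinct roots are separated and $k_j\le\kappa$,
$$\Big|1-\frac{\Lambda_i''(\zeta)}{\Lambda_i''(\zeta/(1+h))}\Big|\lesssim\sum_j\frac{h}{h+|\zeta-\zeta_j|},\qquad |\psi_i(\zeta)|\lesssim\sum_j\frac1{(h+|\zeta-\zeta_j|)^{\kappa}}.$$
The $L^2$ norms of the right-hand sides are $\lesssim h^{1/2}$ and $\lesssim h^{1/2-\kappa}$. As $\delta=h^\kappa$, both terms in the lemma are $\lesssim h^{1/2}=\delta^\alpha$. ∎

**Theorem 2 (Error of cl-UIE).** Let Assumption 1 hold. There are $\varepsilon_0\in(0,1]$ and $c>0$, depending only on the plant, $N$ and the exact record, such that the following holds for all $\tau\ge0$ and $\varepsilon\le\varepsilon_0$.

Choose $\delta>0$ with $\varepsilon\le\delta\le1$, and put $\gamma=\delta^{\alpha-1}+\varepsilon\omega_\tau/\delta^2$. If $\varepsilon=\kappa=0$, the choice $\delta=0$ with $\gamma=1$ is also allowed. For every $z_0$, every $v$ and every trajectory of a system in $\mathcal P_\varepsilon$,
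$$|\hat u_t-u_t|\le(\omega_\tau+c\delta^\alpha)\|u\|_2+c\gamma\big(\varepsilon\|w\|_2+\|v\|_2\big)+\theta_t. \tag{13}$$
If $\kappa=0$, then also
$$|\hat u_t-u_t|\le c(\omega_\tau+\delta)\|u\|_\infty+c\gamma\big(\varepsilon\|w\|_\infty+\|v\|_\infty\big)+\theta_t. \tag{14}$$
The norms are over $[-N+1,t+\tau]$. The transient $\theta_t$ is $|z_0|+|u_{-N+1:0}|+|\tilde y_{-N+1:\tau}|$ times an exponentially decaying sequence that depends only on the design.

*Proof.* Take $\varepsilon_0\le\sigma/4$, and first let $\delta>0$.

*Error identity.* Extend $u$ by zero into the past, and put $r_s=K_uu_{s-N:s}+K_y\tilde y_{s-N:s}$. Let $u^{(t)},r^{(t)}$ be the sequences up to time $t+\tau$, shifted to end at time $0$. With $\beta=0$, the shifted minimizer of $J_{t+\tau}$ is $\mathcal G\mathcal T^*(\mathcal Tu^{(t)}-r^{(t)})$.

For a unit vector $a$, let $\varphi$ be the impulse $a$ at time $-\tau$. Put $e=\delta^2\mathcal G\varphi$ and $g=\mathcal T\mathcal G\varphi$. Lemma 2 gives
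$$a^\top(u_t-\hat u_t)=\langle e,u^{(t)}\rangle+\langle g,r^{(t)}\rangle-a^\top[0\ I]A_{UIE}^t(z_0-z_0^\star). \tag{15}$$

The last term decays exponentially by Theorem 1. By Lemma 3, the tail of $g$ obeys a linear recurrence. It is square-summable, so it decays exponentially too. Hence the contribution of $r_s$ for $-N<s\le0$ can be included in $\theta_t$. For $s\ge1$, Lemma 5 gives
$$|r_s|\lesssim\varepsilon|w_{s-N:s}|+|v_{s-N:s}|. \tag{16}$$

*Energy bound.* By Lemma 5, $\|\mathcal T-\mathcal T^\circ\|\lesssim\varepsilon\le\delta$. Lemma 6 therefore gives
$$\varphi=\Pi\varphi+\mathcal T^*\psi+\varphi',\qquad \|\varphi'\|_2+\delta\|\psi\|_2\lesssim\delta^\alpha.$$
By Definition 1, $\|\Pi\varphi\|_2\le\omega_\tau$. Since $\mathcal T^\circ\Pi=0$, also $\|\mathcal T\Pi\varphi\|_2\lesssim\varepsilon\omega_\tau$. The spectral theorem gives
$$\|\delta^2\mathcal G\|\le1,\qquad \|\mathcal T\mathcal G\|\le\frac1{2\delta},\qquad \|\mathcal T\mathcal G\mathcal T^*\|\le1,\qquad \mathcal T\mathcal G=(\delta^2I+\mathcal T\mathcal T^*)^{-1}\mathcal T.$$
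Consequently,
$$\|e\|_2\le\omega_\tau+\tfrac\delta2\|\psi\|_2+\|\varphi'\|_2\le\omega_\tau+c\delta^\alpha,$$
$$\|g\|_2\le\delta^{-2}\|\mathcal T\Pi\varphi\|_2+\|\psi\|_2+\tfrac1{2\delta}\|\varphi'\|_2\lesssim\gamma.$$
With (15), (16) and the Cauchy–Schwarz inequality, this proves (13).

*Amplitude bound.* If $\kappa=0$, then $K_u^\circ(\zeta)$ has full column rank on the unit circle. For small $\varepsilon_0$, it follows that $\pi\gtrsim1$ there, uniformly in $\delta$. The degree and coefficients of $\pi$ are bounded. So $1/\pi$ has a bounded derivative on the circle, and its Fourier coefficients have $\ell_1$ norm $\lesssim1$.

By Lemma 3, the number of nonzero samples of $\pi g$ is bounded independently of $\tau$. Hence
$$\|g\|_1\lesssim\|\pi g\|_1\lesssim\|\pi g\|_2\lesssim\|g\|_2.$$
In the same way $\|e\|_1\lesssim\|e\|_2$. Now (15) and (16) give (14).

*The case $\delta=0$.* By the proof of Theorem 1(b), the quantities $e$, $g$, $z_0^\star$ and $A_{UIE}$ converge as $\delta\downarrow0$. Identity (15), the support property of $\pi g$ and the norm bounds pass to the limit. The limit of $\pi$ is nonzero, so the transient again decays exponentially. ∎

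**Corollary 1 (Exact convergence).** Let Assumption 1 hold with $\varepsilon=0$, and let $v=0$. The following are equivalent.

(i) Some estimator with delay $\tau$ achieves $\hat u_t-u_t\to0$ on every trajectory.

(ii) The plant is $\tau$-delay invertible and all its zeros lie in the open unit disc.

(iii) $\kappa=0$, and the design with $\delta=0$ achieves $\hat u_t-u_t\to0$ exponentially, on every trajectory and from every $z_0$.

*Proof.* Under (ii), $\kappa=\omega_\tau=0$, so (13) reduces to $|\hat u_t-u_t|\le\theta_t$. This gives (iii), which implies (i).

Suppose that (ii) fails. A zero of modulus at least one gives, through (3), an input that does not tend to zero but produces zero output. It cannot be distinguished from the zero input, so (i) fails.

Otherwise, there is an input on $[0,\tau]$ with $|u_0|=1$ that produces $y_{0:\tau}=0$ from rest. Concatenate signed copies of it. The sign of the copy starting at $t=k(\tau+1)$ does not affect the outputs up to $t+\tau$. For any given estimator, the signs can thus be chosen successively so that $|\hat u_t-u_t|\ge1$ at all these times. Again (i) fails. ∎

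## V. OPTIMALITY

**Theorem 3 (Lower bound).** Let Assumption 1 hold. Every estimator with delay $\tau$ has $\mathcal R\ge\omega_\tau$. If $\|W-W^\circ\|\le\varepsilon/2$ and $\varepsilon$ is sufficiently small, then also $\mathcal R\gtrsim\varepsilon^\alpha$. The constant and the smallness threshold do not depend on $\tau$.

*Proof.* Fix two systems in $\mathcal P_\varepsilon$, possibly equal. Suppose that for each $t$ they have trajectories of norm at most one whose outputs agree up to $t+\tau$ and whose inputs at time $t$ differ by $\Delta$. Then $\mathcal R\ge\Delta/2$. Taking $\pm u$ for a maximizer $u$ in Definition 1, shifted to end at $t+\tau$, gives $\mathcal R\ge\omega_\tau$.

For the second bound, let $\varepsilon>0$. We perturb the plant matrices by $O(\eta)$, where $\eta=c_0\varepsilon$. Running the perturbed plant with the exact recorded input and the same initial state changes $W^\circ$ by $O(\eta)$. For small $c_0$, the perturbed plant therefore belongs to $\mathcal P_\varepsilon$.

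Choose a nonzero real polynomial vector $[x^0(q);u^0(q)]$ with coprime entries such that
$$(qI-A)x^0=Bu^0.$$
Necessarily $u^0\ne0$. Applied to a finitely supported scalar sequence, this vector gives a finitely supported solution of (1).

*Case $\kappa=0$.* Shift and normalize one such solution so that $\|w\|_2=1$ and $|u_t|\gtrsim1$. The plant $(A,(1+\eta)B,C,(1+\eta)D)$ produces the same output from the input $u/(1+\eta)$. Hence $\mathcal R\gtrsim\varepsilon$.

*Case $\kappa\ge1$.* Let $\lambda$ be a unit-circle zero with a Jordan block of size $\kappa$. Let $\chi$ be the minimal polynomial of $A_z$, and let $\xi_0$ be a real vector whose minimal polynomial with respect to $A_z$ is $\chi$. Then
$$p(q)=\chi(q)(qI-A_z)^{-1}\xi_0$$
is a polynomial vector. Its value $p(\lambda)$ is $\chi_1(A_z)\xi_0$, where $\chi_1(q)=\chi(q)/(q-\lambda)$. This is a nonzero eigenvector of $A_z$, so $C_zp(\lambda)\ne0$ by observability.

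By coprimeness, there is a coordinate row $F$ such that $m(q)=F[x^0;u^0]$ satisfies $m(\lambda)\ne0$. Define the perturbed plant by
$$[A'\ B']=[A\ B]+\eta V\xi_0F,\qquad C'=C,\qquad D'=D.$$
For a finitely supported scalar sequence $\nu$, put
$$\begin{bmatrix}x\\u\end{bmatrix}=\begin{bmatrix}x^0\\u^0\end{bmatrix}\Big(\frac{\chi}{\eta}-F\begin{bmatrix}V\\C_z\end{bmatrix}p\Big)\nu,\qquad \begin{bmatrix}x'\\u'\end{bmatrix}=\begin{bmatrix}x\\u\end{bmatrix}+\begin{bmatrix}V\\C_z\end{bmatrix}pm\nu. \tag{17}$$
The pair $(x,u)$ solves (1). Direct substitution gives $F[x';u']=m\chi\nu/\eta$. By (2),
$$(qI-A)x'-Bu'=V\xi_0\chi m\nu=\eta V\xi_0F[x';u'].$$
So $(x',u')$ solves the perturbed plant. The two outputs agree at all times, because $CV+DC_z=0$.

It remains to choose $\nu$. Fix a smooth compactly supported function $\Phi$ that equals one near zero. Fix a phase $\vartheta$ with $\operatorname{Re}\big(e^{i\vartheta}C_zp(\lambda)m(\lambda)\big)\ne0$. With $h=\eta^{1/\kappa}$, let
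$$\nu_{t+k}=\sqrt h\,\operatorname{Re}(e^{i\vartheta}\lambda^k)\,\Phi(hk).$$
This sequence has $O(1/h)$ nonzero samples, so $\|\nu\|_2\lesssim1$. The operator $(q-\lambda)^\kappa$ acts on $\lambda^k\Phi(hk)$ by taking a $\kappa$th difference of $\Phi$, which is $O(h^\kappa)$. Since $(q-\lambda)^\kappa$ divides the real polynomial $\chi$, we get $\|\chi\nu\|_2\lesssim h^\kappa=\eta$.

Both trajectories in (17) therefore have norm $\lesssim1$. For small $h$,
$$u'_t-u_t=\sqrt h\,\operatorname{Re}\big(e^{i\vartheta}C_zp(\lambda)m(\lambda)\big).$$
After normalization, $\mathcal R\gtrsim\sqrt h\asymp\varepsilon^{1/(2\kappa)}$. ∎

**Corollary 2 (Minimax risk).** Let Assumption 1 hold.

(a) For sufficiently small $\varepsilon>0$ and $\|W-W^\circ\|\le\varepsilon/2$,
$$\inf_{\text{estimators with delay }\tau}\mathcal R\ \asymp\ \omega_\tau+\varepsilon^\alpha,$$
uniformly in $\tau$. The design with $\delta=\varepsilon$ attains this order. If the plant has zeros outside the closed unit disc and $\tau>n_x$, the order is $\tau^{\mu-1}\rho^{-\tau}+\varepsilon^\alpha$.

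(b) For $0<\varepsilon\le\varepsilon_0$, the design with $\delta=\sqrt\varepsilon$ has $\mathcal R\le\omega_\tau+O(\varepsilon^{\alpha/2})$.

(c) If $\varepsilon=\kappa=0$, the design with $\delta=0$ has $\mathcal R=\omega_\tau$, which is the exact minimum.

*Proof.* Insert the three values of $\delta$ in (13), and apply Theorem 3 and Lemma 1(c). ∎

**Remark 1.** For $\kappa=0$, part (a) also holds when (5) ranges over $\|w\|_\infty\le1$. The upper bound is (14), and the lower bound follows because this set is larger. For $\kappa\ge1$, no such statement is possible, since a bounded sinusoidal input is invisible in the output; see also [10].

**Remark 2.** The constants depend on the plant and on the conditioning of the record. The design itself uses neither the zeros nor the order. It needs only $\varepsilon$ and an upper bound on the lag.

Algorithm 1 collects the steps.

> **Algorithm 1: Design of the cl-UIE**
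>
> Given a record, a noise bound $\varepsilon$, a horizon $N\ge\max\{\ell,1\}$ and a delay $\tau$:
> 1. Form $W$ and compute $K$ from its singular value decomposition.
> 2. Choose $\delta=\varepsilon$. For exact data, choose a small $\delta>0$, or take the limit $\delta\downarrow0$ when $\kappa=0$.
> 3. Compute $S$ from (6), $\Gamma$ from (7), and the matrices (10).
> 4. Run (4) from any $z_0$.

## VI. EXAMPLES

Both examples are solved in closed form.

### A. A single zero

Let $y_t=u_t-\lambda u_{t-1}$ with real $\lambda\ne0$, $N=1$, $\tau=0$ and exact data. Put $\bar\delta^2=(2+\lambda^2)\delta^2$. Then (6)–(9) reduce to
$$\hat u_{t+1}=\frac{\lambda\hat u_t+y_{t+1}}{s+\lambda^2},\qquad s=\bar\delta^2+\frac{s}{s+\lambda^2},\quad s>0.$$

- For $|\lambda|<1$, the limit $\delta\downarrow0$ is the exact inverse.
- For $|\lambda|>1$, the limit has pole $1/\lambda$ and risk $\sqrt{1-\lambda^{-2}}=\omega_0$.
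- For $\lambda=1$, we have $s\sim\bar\delta$, and the risk is $\sqrt{s/(s+2)}\asymp\delta^{1/2}$.

In the last two cases, no estimator of [7] or [8] is Schur.

### B. A horizon equal to the lag

Consider a minimal realization of
$$y_{1,t}-\tfrac14y_{1,t-2}=u_t-3u_{t-1},\qquad y_{2,t}=u_{t-2}.$$
It has order four, lag two and no zeros, and it is $0$-delay invertible. By Corollary 1, our design converges with $N=2$ and $\tau=0$.

The two displayed equations span all linear relations on three-step windows. An open-loop UIE of [7] with the same horizons therefore has characteristic polynomial $q^2-3q+k$ for some $k$, and this is never Schur. The estimator of [8] is also of open-loop form. Feedback on the whole window is thus needed in general to shorten the horizon to the lag.

## VII. CONCLUSIONS

We constructed a closed-loop UIE that is Schur for every record and every positive regularization. For observable, left-invertible plants and informative records with small bounded noise, its asymptotic energy-to-peak error is $O(\omega_\tau+\varepsilon^\alpha)$. This order is optimal when the actual noise is at most $\varepsilon/2$. Zeros outside the unit circle determine the cost of a finite delay, and zeros on it determine the cost of noise. The best constant for noisy records remains open.
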